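\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{mainresult}{Main result}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Quantum expanders with a prescribed fixed state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which faithful states can be the fixed state of a quantum expander. Expansion is measured by the second singular value in the Hilbert--Schmidt norm weighted by the fixed state. For every faithful state and every $d\geq2$, we construct a reversible channel of Kraus rank $O(d)$ that fixes the state exactly, and whose second singular value is bounded by an explicit function of its spectrum. If the eigenvalues of the state are at most $1/(2d)$, no channel of Kraus rank $d$ beats this bound by more than a factor $2$. Without that restriction, we show that a family of states admits expanders of bounded Kraus rank if and only if the spectra satisfy a doubling condition. We also prove that the singular value gap times the varentropy of the fixed state is at most $\frac12\log^2(2d)$, with an optimal constant $\frac12$.
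\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quantum channels and their fixed states}

A state on $\C^n$ is a positive semidefinite matrix $\rho\in\mathcal M_n(\C)$ of trace $1$. It is faithful if it is invertible. A linear map between matrix algebras is completely positive (CP) if it has the form
\[ \Phi(X)=\sum_{s=1}^d K_sXK_s^*, \]
and the least possible $d$ is its Kraus rank. It is a quantum channel if moreover $\sum_sK_s^*K_s=I$. For example, a unitary interaction with $m$ ancilla qubits, prepared in a pure state and then discarded, gives a channel of Kraus rank at most $2^m$.

Among the channels that fix a faithful state $\rho$, the fastest to equilibrate is $\Phi_\rho:X\mapsto(\tr X)\rho$, which has Kraus rank $n^2$. Lancien and Youssef \cite{LY} view a quantum expander as a substitute for $\Phi_\rho$ with few Kraus operators, and they allow $\rho$ to differ from the maximally mixed state $I/n$. We ask for which $\rho$ such a substitute exists, and how good it can be.

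\subsection{Expansion relative to a fixed state}

Throughout, $\rho=\diag(p_1,\ldots,p_n)$ with $n\geq2$ and $p_1\geq\cdots\geq p_n>0$, and we set $p_i=0$ for $i>n$. To a channel $\Phi$ with $\Phi(\rho)=\rho$ we associate, as usual \cite{TKRWV}, the CP map
\begin{equation}\label{eq:hat}
\hat\Phi(X)=\rho^{-1/4}\,\Phi\big(\rho^{1/4}X\rho^{1/4}\big)\,\rho^{-1/4}.
\end{equation}
It has the same eigenvalues and Kraus rank as $\Phi$. Both $\hat\Phi$ and its Hilbert--Schmidt adjoint $\hat\Phi^*$ fix $\sqrt\rho$. Conversely, every CP map with these two properties comes from a channel that fixes $\rho$. The channel $\Phi_\rho$ corresponds to the orthogonal projection $P_\rho$ onto $\sqrt\rho$.

The first two singular values of $\hat\Phi$ are $1$ and $s_2(\hat\Phi)=\|\hat\Phi-P_\rho\|$. Our object of study is
\[ \gamma_d(\rho)=\min\big\{s_2(\hat\Phi):\ \Phi\text{ is a channel of Kraus rank at most }d,\ \Phi(\rho)=\rho\big\}. \]
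We call $\Phi$ reversible if $\hat\Phi$ is self-adjoint.

Two measures of expansion are used in \cite{LY}: the modulus $|\lambda_2(\Phi)|$ of the second eigenvalue, and the unweighted singular value $s_2(\Phi)$. The quantity $s_2(\hat\Phi)$ equals the former for reversible channels, and the latter when $\rho=I/n$. For general $\rho$ there are good reasons to prefer it to both.
\begin{itemize}
\item The unweighted norm only suits states of almost maximal entropy $S(\rho)=-\tr(\rho\log\rho)$. Indeed $\Phi(I)\preceq dI$, so testing $\|\Phi-\Phi_\rho\|\leq1$ on $I/n$ gives $\|\rho\|_2\leq(\sqrt d+1)/\sqrt n$. This forces $S(\rho)\geq\log n-\log(4d)$.
\item Without reversibility, eigenvalues do not control a single step. On $N$ qubits, discard the last one, shift the others, and prepare the first in a state $\sigma$. This channel has Kraus rank at most $4$ and $\lambda_2=0$, yet it needs $N$ steps to forget its input.
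\end{itemize}

\subsection{Earlier results and our contribution}

For $\rho=I/n$, Hastings \cite{Has} and Pisier \cite{Pis} showed that $d$ Haar unitaries achieve the optimal order $1/\sqrt d$. Hastings also suggested allowing other fixed states of large entropy. This was taken up for Haar isometries in \cite{GJN} and for Gaussian Kraus operators in \cite{LP}. Lancien and Youssef \cite{LY} reached the order $1/\sqrt d$, for $d\geq(\log n)^{12}$, with Kraus operators whose variance profile is a classical expander. Their assumptions force this profile to be doubly stochastic. So these expanders are all built from maps that are unital on average, and their fixed state cannot be chosen.

Obstructions are known in a neighbouring problem, that of testing a bipartite pure state with little communication. Quantum expanders solve it for the maximally entangled state \cite{AHL}. For other states the cost is governed by the entanglement spread, a smoothed width of the spectrum on a logarithmic scale \cite{HW,CH,AHS}. These results concern approximate protocols, and they estimate the number of exchanged qubits, the analogue of $\log d$, up to constant factors. They do not provide a channel with a given fixed state.

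We show that $\gamma_d(\rho)$ is governed by two explicit quantities. Let $H(k)=p_1+\cdots+p_k$ and $\odds(x)=x/(1-x)$, with $\odds(1)=\infty$. For $d\geq2$, set
\[
\theta_d(\rho)=\max_{1\leq k<n}\left(\frac{\odds H(k)}{\odds H(dk)}\right)^{1/2},
\qquad
\varphi_d(\rho)=\max_{1\leq k\leq n}\left(\frac{H(k)}{dk}\right)^{1/2}\sum_{i=1}^{dk}\sqrt{p_i}.
\]
We have $\theta_d(\rho)<1$, and $\varphi_d(\rho)\leq1$ by the Cauchy--Schwarz inequality.

\begin{mainresult}
There is a universal integer $C_0$ with the following property. Let $\rho$ be a faithful state, let $d\geq2$, and put $\beta=\max(\theta_d(\rho),\varphi_d(\rho)/3)$. Then some reversible channel of Kraus rank at most $C_0d$ fixes $\rho$ and has $|\lambda_2|\leq2\beta$. In the other direction, $\gamma_d(\rho)\geq\theta_d(\rho)$ always, and $\gamma_d(\rho)\geq\beta$ if $p_1\leq1/(2d)$.
\end{mainresult}

The construction needs no relation between $d$ and $n$. The precise statements are Theorems \ref{th:upper} and \ref{th:lower}. We also obtain the following.
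\begin{itemize}
\item A family of faithful states admits expanders of bounded Kraus rank if and only if multiplying $k$ by some fixed constant always at least doubles $\odds H(k)$ (Corollary \ref{cor:doubling}).
\item The order $1/\sqrt d$ of \cite{LY} does not extend to all fixed states of large entropy. For each $0<\alpha\leq1$ there are states of entropy at least $\log n-1/\alpha$ for which the best order, as $n\to\infty$, is $d^{-\alpha/2}$ (Example \ref{ex:power}).
\item The entropy of the fixed state of an expander can be arbitrarily large, but its varentropy $V(\rho)=\tr(\rho\log^2\rho)-S(\rho)^2$ cannot. We have $(1-\gamma_d(\rho))V(\rho)\leq\frac12\log^2(2d)$, and the constant $\frac12$ is optimal (Theorem \ref{th:varentropy}).
\item For $\rho=\sigma^{\otimes N}$, with $\sigma$ fixed, faithful and not maximally mixed, the least Kraus rank that achieves $\gamma_d(\rho)\leq1/2$ is $e^{\Theta(\sqrt N)}$ (Corollary \ref{cor:product}).
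\end{itemize}

The lower bounds have short proofs. The one involving $\theta_d$ is a version of the rank counting argument used for approximate ground state projectors \cite{ALV,AHS}. The main work is to show that there is no further obstruction. As in \cite{LY}, we start from a classical chain, and the construction has three steps.
\begin{enumerate}
\item At a constant cost in Kraus rank, replace $\rho$ by a state that is flat on blocks of sizes $1,2,4,\ldots$
\item Build an explicit Markov chain on the blocks that mixes fast and only connects blocks whose sizes differ by a factor $O(d)$.
\item Realize this chain exactly with $O(d)$ Kraus operators, using random unitaries to contract all the other degrees of freedom.
\end{enumerate}

\subsection{Organization and notation}

Section \ref{sec:matrix} carries out the third step, which rests on a dimension-free random matrix estimate. Section \ref{sec:channels} completes the construction, proves the lower bounds and gives examples. Section \ref{sec:end} lists open questions.

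We write $\|\cdot\|_2$ for Euclidean, Hilbert--Schmidt and $L^2$ norms, and $\|\cdot\|$ for the associated operator norms, both of matrices and of maps on matrices. The map $\Ad_B:X\mapsto BXB^*$ is identified with $B\otimes\overline B$. Matrix units are denoted by $E_{ij}$. The letters $C,c$ denote positive universal constants that may change from line to line.

We will use the following fact. If $\rho,\rho'$ are faithful states and $\cE$ is CP, then
\begin{equation}\label{eq:contraction}
\cE(\sqrt\rho)=\sqrt{\rho'}\ \text{ and }\ \cE^*(\sqrt{\rho'})=\sqrt\rho\quad\Longrightarrow\quad\|\cE\|=1.
\end{equation}
Indeed, $\cE^*\cE$ preserves positivity and fixes a positive definite matrix, so its powers are bounded.

\section{Operator norm estimate for a random matrix model with blocks of different sizes}\label{sec:matrix}

\subsection{The block model}

Let $\cA$ be a finite set of non-negative integers, called levels, and let
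\[ \cH=\bigoplus_{a\in\cA}\cH_a,\qquad \cH_a=\C^{2^a}. \]
Let $I_a$ be the projection onto $\cH_a$. The matrices $e_a=2^{-a/2}I_a$ are orthonormal. We denote by $\Pi$ the orthogonal projection onto their span. The goal of this section is the following result.

\begin{theorem}\label{th:lift}
Let $L\geq2$ be an integer. Let $\eta=(\eta_{ab})_{a,b\in\cA}$ be a non-zero symmetric matrix with non-negative entries, such that $\eta_{ab}=0$ for $|a-b|>L$. Set
\[ \kappa=\max_{a}\sum_{b\geq a}2^{(b-a)/2}\eta_{ab}. \]
Then there is a self-adjoint CP map $\Gamma$ on the matrices on $\cH$, of Kraus rank at most $20\cdot2^L$, such that
\[ \Gamma(e_b)=\sum_a\eta_{ab}e_a\ \text{ for all }b\in\cA,\qquad \|\Gamma-\Pi\Gamma\|\leq C_*\,\kappa\,2^{-L/2}. \]
Here $C_*\geq1$ is a universal constant.
\end{theorem}

Thus $\Gamma$ is the orthogonal direct sum of $\eta$ and of an operator of norm at most $C_*\kappa2^{-L/2}$. The exact reproduction of $\eta$ is what will let us prescribe the fixed state and treat small gaps.

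\subsection{Operator norm of the random part}

We use one external estimate. Let $Y$ be a $\nu\times\nu$ matrix with independent centered complex Gaussian entries. Suppose that the variances are at most $\sigma_*^2$, and that they sum to at most $\sigma^2$ in each row and each column. Apply \cite[Theorem 3.1]{BvH} to the real and imaginary parts of $Y$. Together with Gaussian concentration, this gives
\begin{equation}\label{eq:BvH}
\big(\E\|Y\|^{2m}\big)^{1/2m}\leq C\big(\sigma+\sigma_*\sqrt{\log\nu}+\sigma_*\sqrt m\big)\qquad(m\geq1).
\end{equation}

\begin{lemma}\label{lem:random}
Let $L\geq2$ and $D=2^{L+2}$. Let $B_1,\ldots,B_D$ be matrices on $\cH$, with entries in $[0,1]$, such that:
\begin{enumerate}
\item[(i)] each $B_s$ has at most one non-zero entry in each row and each column;
\item[(ii)] $I_aB_sI_b=0$ unless $0\leq b-a\leq L$ and $b>L/2$;
\item[(iii)] for all $a,b$ and each basis vector $x$ of $\cH_b$, we have $I_aB_sx\neq0$ for at most $2^{a-b}D$ values of $s$.
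\end{enumerate}
Let $U_s=\bigoplus_aU_{s,a}$, where the $U_{s,a}$ are independent Haar unitaries on $\cH_a$. Then
\[ \E\Big\|\sum_{s=1}^D(\Ad_{U_s}-\Pi)\Ad_{B_s}\Big\|\leq C\sqrt D. \]
\end{lemma}

The Gaussian comparison, the decoupling and the use of positivity in Wick's formula follow Pisier \cite{Pis}; see also \cite[Section 5]{GJN}. Splitting by scales to remove the dimension is in the spirit of \cite{LvHY}.

\begin{proof}
\emph{Step 1: reduction to Gaussian matrices.}
Let $G=\bigoplus_aG_a$, where the entries of the blocks $G_a$ are independent circular complex Gaussians of variance $2^{-a}$. Then $\E\Ad_G=\Pi$. Also $G=U|G|$, where $U$ is distributed as $U_1$ and is independent of $|G|$.

We first compute $\mathcal T=\E\Ad_{|G|}$. Put $\mu_a=2^{-a}\E\tr|G_a|$. Since $2^{-a}\E\tr|G_a|^2=1$ and $2^{-a}\E\tr|G_a|^4=2$, H\"older's inequality gives $\mu_a^2\geq1/2$. The map $\mathcal T$ fixes each $I_a$, and it multiplies the off-diagonal block $(a,b)$ by $\mu_a\mu_b\geq1/2$. For $a\geq1$, unitary invariance shows that it is scalar on the traceless matrices on $\cH_a$. Taking the trace of $\E\Ad_{|G_a|}$ identifies this scalar as
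\[ \frac{\E(\tr|G_a|)^2-1}{4^a-1}\geq\frac{4^a/2-1}{4^a-1}\geq\frac13. \]
Hence $\|\mathcal T^{-1}\|\leq3$ and $\E(\Ad_G-\Pi\mid U)=\mathcal T(\Ad_U-\Pi)$.

Take independent copies $G^{(s)},G'^{(s)}$ of $G$, and put $X_s=G^{(s)}B_s$ and $X_s'=G'^{(s)}B_s$. By Jensen's inequality, the expectation in the lemma is at most
\[ 3\,\E\Big\|\sum_s\big(X_s\otimes\overline{X_s}-X_s'\otimes\overline{X_s'}\big)\Big\|\leq6\,\E\|Z\|,
\qquad Z=\sum_sX_s\otimes\overline{X_s'}. \]
For the last inequality, replace $(X_s,X_s')$ by $((X_s+X_s')/\sqrt2,(X_s-X_s')/\sqrt2)$, which has the same law.

\emph{Step 2: splitting into bands.}
For $J\geq1$, let $Q_J$ be the sum of the $I_b$ over $JL/2<b\leq(J+1)L/2$. Put $Z_{JK}=Z(Q_J\otimes Q_K)$. By (ii), $Z=\sum_{J,K}Z_{JK}$, and the range of $X_sQ_J$ lies in the levels $a$ with $(J-2)L/2<a\leq(J+1)L/2$. So if $(J,K)$ runs over one residue class modulo $3$, the $Z_{JK}$ have orthogonal supports and orthogonal ranges. It follows that $\|Z\|\leq9\max\|Z_{JK}\|$, and by symmetry
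\begin{equation}\label{eq:bands}
\E\|Z\|\leq18\,\E\max_{J\leq K}\|Z_{JK}\|.
\end{equation}

\emph{Step 3: one pair of bands.}
Fix $J\leq K$ and put $m=KL$. The matrices $X_sQ_J$ and $X_s'Q_K$ act within the levels $a\leq m$, whose total dimension $\nu$ is at most $4^m$. Let $\E'$ denote expectation over the $G'^{(s)}$ only. Set
\[ g_s=\|G^{(s)}\|,\qquad Y=\sum_sg_sX_s'Q_K,\qquad M^2=\sum_sg_s^2+\frac DL\max_sg_s^2. \]
Expand $\E'\tr(Z_{JK}^*Z_{JK})^m$ as a sum over $s_1,\ldots,s_{2m}$. Each term is a product of two factors. The first is the trace of a word in the $X_sQ_J$ and their adjoints, and has modulus at most $\nu g_{s_1}\cdots g_{s_{2m}}$. The second is the expected trace of the same word in the $X_s'Q_K$, and is non-negative by Wick's formula. Therefore
\[ \E'\|Z_{JK}\|^{2m}\leq\nu\,\E'\tr(Y^*Y)^m\leq\nu^2\,\E'\|Y\|^{2m}. \]
Given the $g_s$, condition (i) shows that $Y$ has independent Gaussian entries, whose variances sum to at most $\sum_sg_s^2$ in each row and column. By (iii), an entry in the block $(a,b)$ has variance at most $2^{-b}D\max_sg_s^2$, and here $b>m/2$. Since $m2^{-m/2}\leq C/L$, the bound \eqref{eq:BvH} yields
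\[ \E'\|Z_{JK}\|^{2m}\leq(C'M)^{2m} \]
for a universal constant $C'$.

\emph{Step 4: conclusion.}
For $t\geq2$, Markov's inequality bounds the conditional probability that $\max_{J\leq K}\|Z_{JK}\|>C'Mt$ by $\sum_{K\geq1}Kt^{-2K}\leq2t^{-2}$. So $\E\|Z\|\leq C\,\E M$ by \eqref{eq:bands}.

Finally, Gaussian concentration gives $\mathbb P(\|G_a\|>C+t)\leq\exp(-2^at^2)$. Summing over $a$, we get $\mathbb P(g_s>C+t)\leq2e^{-t^2}$ for $t\geq1$. Thus $\E g_s^2\leq C$ and $\E\max_sg_s^2\leq C\log D\leq CL$. Hence $\E M^2\leq CD$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lift}}

Let $D=2^{L+2}$, and write
\[ \eta=R_0+R_1+R_1^t+R_2+R_2^t. \]
Here $R_0$ consists of the entries $\eta_{ab}$ with $a,b\leq L/2$, and $R_1$ of those with $a<b$ and $b>L/2$. The matrix $R_2$ is diagonal, with entries $\eta_{aa}/2$ for $a>L/2$. We realize each piece with at most $D$ Kraus operators.

For $R_0$, take $\Gamma_0(X)=\sum_{a,b\leq L/2}\eta_{ab}\tr(e_bX)e_a$. This map is CP and self-adjoint, and $\Gamma_0=\Pi\Gamma_0$. It acts within a subspace of $\cH$ of dimension at most $2^{L/2+1}$, so its Kraus rank is at most $D$.

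For $R_1$, consider the pairs $(a,b)$ with $(R_1)_{ab}>0$. Put $c_{ab}=2^{(b-a)/2}\eta_{ab}$, and let $D_{ab}$ be the least multiple of $2^{b-a}$ that is at least $2^Lc_{ab}/\kappa$. For each $a$,
\[ \sum_bD_{ab}\leq2^L+\sum_{t=1}^L2^t\leq D. \]
So for each $a$ we can choose intervals $\Lambda_{ab}\subset\{1,\ldots,D\}$ of lengths $D_{ab}$, disjoint for different $b$.

Number the basis vectors of $\cH_b$ by $1\leq j\leq2^b$. For $s\in\Lambda_{ab}$, exactly $2^a$ of them satisfy
\begin{equation}\label{eq:congruence}
j\equiv s+2^{b-a-1}\pmod{2^{b-a}}.
\end{equation}
Let $W_{s,a}$ map these vectors bijectively onto the basis of $\cH_a$, and annihilate all other basis vectors of $\cH$. Define
\[ B_s=\sum_{(a,b):\ s\in\Lambda_{ab}}\Big(\frac{c_{ab}}{D_{ab}}\Big)^{1/2}W_{s,a},
\qquad \Gamma_1=\sum_{s=1}^D\Ad_{U_sB_s}, \]
where the $U_s$ are block diagonal unitaries to be chosen.

We check that the matrices $(2^L/\kappa)^{1/2}B_s$ satisfy the hypotheses of Lemma \ref{lem:random}. Their entries lie in $[0,1]$, and (ii) is clear. Given $s$ and $a$, there is at most one $b$ with $s\in\Lambda_{ab}$. Given $s$, $b$ and $j$, at most one $a$ satisfies \eqref{eq:congruence}, since this congruence says that $j-s$ has $2$-adic valuation $b-a-1$. This proves (i). As $s$ runs over $\Lambda_{ab}$, each $j$ satisfies \eqref{eq:congruence} exactly $2^{a-b}D_{ab}$ times, which proves (iii).

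The same observations give
\[ B_sI_bB_s^*=\sum_{a:\ s\in\Lambda_{ab}}\frac{c_{ab}}{D_{ab}}I_a,
\qquad \sum_sB_s^*I_aB_s=\sum_b2^{a-b}c_{ab}I_b. \]
The $U_s$ commute with the $I_a$. So, whatever their choice,
\[ \Gamma_1(e_b)=\sum_a(R_1)_{ab}e_a,\qquad\Gamma_1^*(e_a)=\sum_b(R_1)_{ab}e_b. \]
In particular $\Gamma_1$ commutes with $\Pi$. Since $\Pi\Ad_{U_s}=\Pi$, Lemma \ref{lem:random} provides unitaries for which
\[ \|\Gamma_1^*-\Pi\Gamma_1^*\|=\|\Gamma_1-\Pi\Gamma_1\|\leq C\kappa2^{-L}\sqrt D=2C\kappa2^{-L/2}. \]

For $R_2$, take $B_s=\sum_{a>L/2}(\eta_{aa}/(2D))^{1/2}I_a$ for all $s$, and define $\Gamma_2$ in the same way. Lemma \ref{lem:random} applies with the same normalization, and the same conclusions hold with $R_2$ in place of $R_1$.

The map $\Gamma=\Gamma_0+\Gamma_1+\Gamma_1^*+\Gamma_2+\Gamma_2^*$ has Kraus rank at most $5D$ and has all the required properties. \qed

\section{Implications for quantum channels with a prescribed fixed state}\label{sec:channels}

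\subsection{Construction of the channel}

\begin{theorem}\label{th:upper}
There is a universal integer $C_0$ such that, for every faithful state $\rho$ and every $d\geq2$, some reversible channel $\Phi$ of Kraus rank at most $C_0d$ satisfies $\Phi(\rho)=\rho$ and
\[ |\lambda_2(\Phi)|=s_2(\hat\Phi)\leq\max\left(\frac{2\theta_d(\rho)}{1+\theta_d(\rho)^2},\ \frac{\varphi_d(\rho)}3\right). \]
\end{theorem}

We need two lemmas. The first passes from $\rho$ to the block model. The idea of moving spectral weight along a graph of bounded degree appears in \cite{CH}.

\begin{lemma}\label{lem:flat}
For every faithful state $\rho$ there is a probability vector $(\pi_a)_{a\geq0}$ such that, for all $a\geq0$,
\begin{equation}\label{eq:pi}
\pi_a\leq\tfrac32\,2^ap_{2^a},\qquad H(2^a-1)\leq\pi_0+\cdots+\pi_a\leq H(2^{a+1}-1),
\end{equation}
and with the following property. Let $\cA=\{a:\pi_a>0\}$ and $\rho'=\sum_{a\in\cA}\pi_a2^{-a}I_a$. Then some CP map $\cE$ of Kraus rank at most $9$ satisfies $\cE(\sqrt\rho)=\sqrt{\rho'}$ and $\cE^*(\sqrt{\rho'})=\sqrt\rho$.
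\end{lemma}

\begin{proof}
Put $q_a=p_{2^a}$. Each index $i$ with $2^a\leq i<2^{a+1}$ sends mass $p_i-q_{a+1}$ to level $a$ and mass $q_{a+1}$ to level $a+1$. Let $\pi_a$ be the mass received by level $a$. The second part of \eqref{eq:pi} is immediate. Level $0$ has one basis vector, and it receives the single mass $p_1-p_2\leq q_0$.

Let $a\geq1$. For each $i$ with $2^{a-1}\leq i<2^a$, group the masses sent to level $a$ by $i$, $2i$ and $2i+1$ into a triple. The first equals $q_a$ and the other two lie in $[0,q_a]$. Hence $q_a/2\leq2^{-a}\pi_a\leq3q_a/2$, which completes \eqref{eq:pi}.

If $q_a>0$, lay these masses out as consecutive subintervals of $[0,\pi_a]$, one triple after another. Cut $[0,\pi_a]$ also into $2^a$ equal cells, one for each basis vector of $\cH_a$. We count only overlaps of positive length. A mass is at most as long as two cells, so it overlaps at most three cells. A cell is shorter than any two triples, so it overlaps at most three triples, hence at most nine masses.

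Let $w_{ij}$ be the overlap between the mass sent by $i$ and the cell of the basis vector $j$ of $\cH$. Then $w$ is a coupling of $(p_i)$ with the diagonal $(p_j')$ of $\rho'$. Its support is a bipartite graph of maximum degree at most $9$. By K\H{o}nig's edge colouring theorem, it splits into matchings $\mathcal N_1,\ldots,\mathcal N_9$. The Kraus operators
\[ A_s=\sum_{(i,j)\in\mathcal N_s}w_{ij}^{1/2}(p_ip_j')^{-1/4}E_{ji} \]
satisfy $\sum_sA_s\sqrt\rho A_s^*=\sqrt{\rho'}$ and $\sum_sA_s^*\sqrt{\rho'}A_s=\sqrt\rho$.
\end{proof}

The second lemma provides the classical chain. We define it on quantiles, so that one chain serves all spectra.

\begin{lemma}\label{lem:chain}
For $0<\theta<1$ there are random variables $\xi,\xi'$, each uniform on $(0,1)$, such that $\theta^2\leq\odds(\xi')/\odds(\xi)\leq\theta^{-2}$ and
\[ \big\|\E(g(\xi')\mid\xi)\big\|_2\leq\frac{2\theta}{1+\theta^2}\|g\|_2 \]
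for every real $g\in L^2(0,1)$ of mean zero.
\end{lemma}

\begin{proof}
Put $\varepsilon=\theta^2$. For $0<x<1$, let
\[ x_-=\frac{\varepsilon x}{1-(1-\varepsilon)x},\qquad x_+=\frac{x}{\varepsilon+(1-\varepsilon)x},\qquad F(x)=\frac{\varepsilon+(1-\varepsilon)x}{1+\varepsilon}. \]
Then $\odds(x_\pm)=\varepsilon^{\mp1}\odds(x)$, so the maps $x\mapsto x_\pm$ are inverse to each other.

Let $\xi$ be uniform. Let $\zeta\in[0,1]$ be independent of $\xi$, with $\mathbb P(\zeta\leq x)=F(x)$ for $0<x<1$. Thus $\zeta$ has atoms of mass $\varepsilon/(1+\varepsilon)$ at $0$ and $1$. Define $\xi'$ as the point of $[\xi_-,\xi_+]$ closest to $\zeta$. The condition on the odds holds, and $\xi'$ is uniform because
\[ \mathbb P(\xi'\leq y)=y_-+F(y)(y_+-y_-)=(1-F(y))y_-+F(y)y_+=\frac{\varepsilon y}{1+\varepsilon}+\frac y{1+\varepsilon}=y. \]

Since $g$ has mean zero,
\[ \E(g(\xi')\mid\xi=x)=F(x_-)g(x_-)+\frac{1-\varepsilon}{1+\varepsilon}\int_{x_-}^{x_+}g+(1-F(x_+))g(x_+)=h(x_-)+\tilde h(x_+), \]
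where
\[ h(y)=F(y)g(y)-\frac{1-\varepsilon}{1+\varepsilon}\int_0^yg,\qquad
\tilde h(y)=(1-F(y))g(y)-\frac{1-\varepsilon}{1+\varepsilon}\int_y^1g. \]
Put $\delta=\varepsilon/(1-\varepsilon)$ and $v(y)=(y+\delta)^{-1}\int_0^yg$, so that $h=F\cdot(g-v)$. The substitution $x=y_+$ has $dx=\varepsilon(1+\varepsilon)^{-2}F(y)^{-2}dy$, and gives
\[ \int_0^1h(x_-)^2\,dx=\frac{\varepsilon}{(1+\varepsilon)^2}\int_0^1(g-v)^2. \]
Now $(g-v)^2=g^2-\big((y+\delta)v^2\big)'$ and $v(0)=v(1)=0$. So the last integral equals $\|g\|_2^2$. (This is the classical isometry between $g$ and $g$ minus its Ces\`aro mean \cite{BHS}, with a shifted origin.) Hence $x\mapsto h(x_-)$ has norm $\theta\|g\|_2/(1+\theta^2)$. By the reflection $x\mapsto1-x$, so does $x\mapsto\tilde h(x_+)$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $\theta=\theta_d(\rho)$ and $\varphi=\varphi_d(\rho)$, and let $\omega$ be the maximum in the statement. Let $\ell$ be the integer with $2d\leq2^\ell<4d$. Take $\pi,\rho',\cE$ from Lemma \ref{lem:flat}, and $\xi,\xi'$ from Lemma \ref{lem:chain}. If $\theta=0$, that is if $d\geq n$, take $\xi,\xi'$ independent instead.

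For $0<x<1$, let $\lev(x)$ be the least $a$ with $x\leq\pi_0+\cdots+\pi_a$. Both $\lev(\xi)$ and $\lev(\xi')$ have law $\pi$. Let $(w_{ab})$ be the average of their joint law and its transpose. For $a,b\in\cA$, put
\[ \eta_{ab}=\frac{w_{ab}}{\sqrt{\pi_a\pi_b}},\qquad u_a=\sqrt{\pi_a}. \]
Then $\eta$ is symmetric, $\eta u=u$, and by Lemma \ref{lem:chain}
\begin{equation}\label{eq:eta}
\|\eta-uu^t\|\leq\frac{2\theta}{1+\theta^2}.
\end{equation}

We claim that $\eta_{ab}=0$ for $|a-b|>\ell$. Suppose that $\lev(\xi)=a$, and put $k=2^{a+1}-1$. Then $\xi\leq H(k)$ by \eqref{eq:pi}. It follows that $\xi'\leq H(dk)$. This is trivial if $dk\geq n$, and otherwise
\[ \odds(\xi')\leq\theta^{-2}\odds H(k)\leq\odds H(dk). \]
As $dk\leq2^{a+\ell}-1$, \eqref{eq:pi} gives $\lev(\xi')\leq a+\ell$. Exchanging $\xi$ and $\xi'$ proves the claim.

Next we bound the parameter $\kappa$ of Theorem \ref{th:lift}. Fix $a\in\cA$. By \eqref{eq:pi} and the monotonicity of $(p_i)$, the contribution of $uu^t$ is
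\begin{align*}
\sum_{b=a}^{a+\ell}2^{(b-a)/2}\sqrt{\pi_a\pi_b}
&\leq\frac32\sqrt{p_{2^a}}\sum_{b=0}^{a+\ell}2^b\sqrt{p_{2^b}}
\leq3\sqrt{p_{2^a}}\sum_{i\leq2^{a+\ell}}\sqrt{p_i}\\
&\leq12\sqrt{p_{2^a}}\sum_{i\leq d2^a}\sqrt{p_i}\leq12\,\varphi\sqrt d.
\end{align*}
The last step uses $p_k\leq H(k)/k$. By \eqref{eq:eta} and Cauchy--Schwarz, the contribution of $\eta-uu^t$ over the same range of $b$ is at most $2\theta\cdot2^{(\ell+1)/2}\leq6\theta\sqrt d$. Since $\theta\leq\omega$ and $\varphi\leq3\omega$, we get $\kappa\leq42\,\omega\sqrt d$.

Fix a universal integer $L_0$ with $2^{L_0/2}\geq42C_*$, and apply Theorem \ref{th:lift} with $L=\ell+L_0$. The resulting map $\Gamma$ fixes $\sqrt{\rho'}=\sum_au_ae_a$. It equals $\eta$ on the range of $\Pi$, and it has norm at most $\omega$ on the orthogonal complement. So $\|\Gamma-P_{\rho'}\|\leq\omega$.

The map $\cE^*\Gamma\cE$ is CP and self-adjoint, and it fixes $\sqrt\rho$. By \eqref{eq:hat}, it equals $\hat\Phi$ for a reversible channel $\Phi$ that fixes $\rho$. By \eqref{eq:contraction},
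\[ \|\hat\Phi-P_\rho\|=\|\cE^*(\Gamma-P_{\rho'})\cE\|\leq\omega. \]
The Kraus rank of $\Phi$ is at most $81\cdot20\cdot2^{L_0}\cdot4d$.
\end{proof}

\subsection{Matching lower bounds}

Let $T_m$ denote the Chebyshev polynomial with $T_m(\cosh x)=\cosh(mx)$.

\begin{theorem}\label{th:lower}
Let $\rho$ be a faithful state and let $d\geq2$.
\begin{enumerate}
\item[(a)] We have $\gamma_d(\rho)\geq\theta_d(\rho)$.
\item[(b)] If $0<\gamma<1$ and $\gamma_d(\rho)\leq\gamma$, then $\theta_{(2d)^{m+1}}(\rho)\leq1/T_m(1/\gamma)$ for all $m\geq1$.
\item[(c)] If $p_1\leq1/(2d)$, then $\gamma_d(\rho)\geq\varphi_d(\rho)/3$.
\end{enumerate}
\end{theorem}

Part (c) needs some restriction, because $\gamma_d(\rho)=0$ for $d\geq n^2$. Parts (a) and (b) use rank counting and Chebyshev polynomials as in \cite{ALV}.

\begin{proof}
Let $X_k=\diag(\sqrt{p_1},\ldots,\sqrt{p_k},0,\ldots,0)$. Let $\Phi$ be a channel that attains $\gamma_d(\rho)$.

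(a) We show that $\epsilon=\|\Gamma-P_\rho\|$ is at least $\theta_d(\rho)$ for every map $\Gamma(X)=\sum_{s=1}^dA_sXB_s$ with $\Gamma(\sqrt\rho)=\Gamma^*(\sqrt\rho)=\sqrt\rho$. Let $k<n$. The matrix $Y=\Gamma(X_k)$ has rank at most $dk$, and $\tr(\sqrt\rho\,Y)=H(k)$. Von Neumann's trace inequality gives $H(k)^2\leq H(dk)\|Y\|_2^2$. On the other hand,
\[ \|Y\|_2^2=H(k)^2+\|(\Gamma-P_\rho)(X_k-P_\rho X_k)\|_2^2\leq H(k)^2+\epsilon^2H(k)(1-H(k)). \]
Together these say that $\epsilon^2\geq\odds H(k)/\odds H(dk)$. Now take $\Gamma=\hat\Phi$.

(b) Put $\Psi=(\hat\Phi+\hat\Phi^*)/2$ and $\Gamma=T_m(\Psi/\gamma)/T_m(1/\gamma)$. The map $\Gamma$ is self-adjoint and fixes $\sqrt\rho$. It is a sum of at most $(2d)^{m+1}$ terms $X\mapsto AXB$, and $\|\Gamma-P_\rho\|\leq1/T_m(1/\gamma)$. Apply the bound proved in (a).

(c) Write $\gamma=\gamma_d(\rho)$. The matrix $\hat\Phi(E_{jj})$ has rank at most $d$, so
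\[ \tr\hat\Phi(E_{jj})\leq\sqrt d\,\|\hat\Phi(E_{jj})\|_2\leq\sqrt{d(p_1+\gamma^2)}. \]
The left side is at least $1$ for some $j$, because $\tr\hat\Phi(\sqrt\rho)=\tr\sqrt\rho$. Hence $\gamma^2\geq1/d-p_1\geq p_1$. It follows that $\tr\hat\Phi(E_{jj})\leq\gamma\sqrt{2d}$ for all $j$.

Let $Q$ be the projection onto the first $\min(dk,n)$ coordinates. Since $\hat\Phi(X_k)\succeq0$,
\[ \tr\big(Q\hat\Phi(X_k)\big)\leq\tr\hat\Phi(X_k)\leq\gamma\sqrt{2d}\sum_{j\leq k}\sqrt{p_j}\leq\gamma\sqrt{2dkH(k)}. \]
Comparing $\hat\Phi$ with $P_\rho$ gives
\[ \tr\big(Q\hat\Phi(X_k)\big)\geq H(k)\sum_{i\leq dk}\sqrt{p_i}-\gamma\sqrt{dkH(k)}. \]
Therefore $\varphi_d(\rho)\leq(1+\sqrt2)\gamma\leq3\gamma$.
\end{proof}

\begin{corollary}\label{cor:doubling}
For a family of faithful states, of arbitrary dimensions, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $d$, the supremum of $\gamma_d(\rho)$ over the family is less than $1$.
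\item[(ii)] The states are fixed by reversible channels with bounded Kraus rank and with $|\lambda_2|$ bounded away from $1$.
\item[(iii)] There is an integer $D\geq2$ such that every state of the family satisfies
\[ \odds H(Dk)\geq2\odds H(k)\qquad(1\leq k<n). \]
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (iii) says that $\theta_D(\rho)^2\leq1/2$. It implies (ii) by Theorem \ref{th:upper}, since $\varphi_D(\rho)\leq1$. Clearly (ii) implies (i). Finally, the definition of $\theta_d$ gives $\theta_{d^m}(\rho)\leq\theta_d(\rho)^m$, so (i) implies (iii) by Theorem \ref{th:lower}(a).
\end{proof}

\begin{example}[Well-conditioned states]
If $p_1\leq Rp_n$, then $\theta_d(\rho)$ and $\varphi_d(\rho)$ are at most $\sqrt{R/d}$. So $\gamma_{C_0d}(\rho)\leq2\sqrt{R/d}$ for all $n$ and all $d\geq2$. For bounded $R$, every such state is the exact fixed state of expanders with the optimal order $1/\sqrt d$.
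\end{example}

\begin{example}[Power laws]\label{ex:power}
Let $0<\alpha\leq1$, and define $\rho_n$ by $H(k)=(k/n)^\alpha$ for $k\leq n$. An index with law $(p_k)$ can be written as $\lceil n\xi^{1/\alpha}\rceil$ with $\xi$ uniform. Since $p_k\leq1/k$, this gives $S(\rho_n)\geq\log n-1/\alpha$.

We have $\theta_d(\rho_n)\leq d^{-\alpha/2}$. Taking $k=1$ shows that $\theta_d(\rho_n)\to d^{-\alpha/2}$ as $n\to\infty$. The bound $\sum_{i\leq dk}\sqrt{p_i}\leq\sqrt{\min(dk,n)}$ gives $\varphi_d(\rho_n)\leq d^{-\alpha/2}$. Apply Theorem \ref{th:upper}, and let $n\to\infty$ and then $m\to\infty$ in Theorem \ref{th:lower}(b). We obtain
\[ \gamma_{C_0d}(\rho_n)\leq\frac1{\cosh\left(\frac\alpha2\log d\right)},\qquad
\liminf_{n\to\infty}\gamma_d(\rho_n)\geq\frac1{\cosh\left(\frac\alpha2\log(2d)\right)}. \]
So the best order is $d^{-\alpha/2}$.

Now let $d\to\infty$ and $\alpha\to0$ with $\theta=d^{-\alpha/2}$ fixed. The upper and lower bounds at Kraus rank $C_0d$ both tend to $2\theta/(1+\theta^2)$. This function of $\theta$ in Theorem \ref{th:upper} is therefore optimal, whatever the value of $C_0$.
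\end{example}

\begin{example}[The second parameter is needed]
Let $m\geq3d$ and $n\geq dm$, and define $\rho$ by $H(k)=\frac{k(n+m)}{n(k+m)}$ for $k\leq n$. Then $\odds H(k)$ is proportional to $k/(n-k)$. So $\theta_d(\rho)=\theta_d(I/n)\leq1/\sqrt d$.

However, $p_1\leq1/(2d)$ and $p_i\geq m/(i+m)^2$ for $i\leq n$. Taking $k=m$ gives $\varphi_d(\rho)\geq\log d/\sqrt{2d}$. By Theorem \ref{th:lower}(c), $\gamma_d(\rho)\geq\log d/(3\sqrt{2d})$.
\end{example}

\subsection{Spectral gap and varentropy}

The varentropy $V(\rho)$ is the variance of $-\log p_i$ under $(p_i)$. For a Gibbs state it is the heat capacity, in units of Boltzmann's constant. The next bound therefore applies to any channel that fixes a Gibbs state, with no locality assumption.

\begin{theorem}\label{th:varentropy}
For every faithful state $\rho$ and every $d\geq2$,
\[ (1-\gamma_d(\rho))\,V(\rho)\leq\tfrac12\arccosh^2d\leq\tfrac12\log^2(2d). \]
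Conversely, there is a universal constant $C_1$ such that, for $d\geq C_1$, the supremum of the left side over faithful states of all dimensions is at least $\frac12\log^2(d/C_1)$.
\end{theorem}

Bounding a varentropy through a Poincar\'e inequality is a familiar step for classical chains; see \cite{Sal}. Here the Kraus rank takes the place of a Lipschitz bound on $\log p_i$.

\begin{proof}
Let $\Phi$ attain $\gamma_d(\rho)$, with Kraus operators $K_1,\ldots,K_d$. The numbers $w_{ij}=p_j\sum_s|(K_s)_{ij}|^2$ form a coupling of $(p_i)$ with itself. The matrices $\tilde K_s=\rho^{1/2}K_s^*\rho^{-1/2}$ satisfy $\sum_s\tilde K_s^*\tilde K_s=I$. So all the $K_s$ and $\tilde K_s$ are contractions, and
\[ \sum_{i,j}w_{ij}\frac{p_i}{p_j}=\sum_s\tr(\rho K_sK_s^*)\leq d,\qquad
\sum_{i,j}w_{ij}\frac{p_j}{p_i}=\sum_s\tr(\rho\tilde K_s\tilde K_s^*)\leq d. \]
Put $f_i=-\log p_i-S(\rho)$. Averaging the two inequalities gives $\sum w_{ij}\cosh(f_i-f_j)\leq d$. The function $x\mapsto\cosh\sqrt x$ is convex and increasing on $[0,\infty)$, so
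\[ \sum_{i,j}w_{ij}(f_i-f_j)^2\leq\arccosh^2d. \]
The matrix $X=\diag(f_i\sqrt{p_i})$ is orthogonal to $\sqrt\rho$, and $\|X\|_2^2=V(\rho)$. Hence
\[ \sum_{i,j}w_{ij}(f_i-f_j)^2=2V(\rho)-2\tr\big(X\hat\Phi(X)\big)\geq2(1-\gamma_d(\rho))V(\rho). \]
This proves the upper bound.

For the converse, let $\ell\geq1$ and $N\geq3$. Use the levels $0,\ell,\ldots,N\ell$ and the state
\[ \rho=\sum_{j=0}^N\pi_j2^{-j\ell}I_{j\ell},\qquad\pi_j=\binom Nj2^{-N}. \]
Under $\pi$, the variables $j$ and $\log\pi_j$ are uncorrelated, by the symmetry $j\mapsto N-j$. So $V(\rho)\geq N(\ell\log2)^2/4$.

Consider the Ehrenfest chain that moves from $j$ to $j-1$, $j$, $j+1$ with probabilities $\frac j{N+1}$, $\frac1{N+1}$, $\frac{N-j}{N+1}$. It is reversible for $\pi$, with eigenvalues $1-\frac{2i}{N+1}$ for $0\leq i\leq N$. Its symmetrized transition matrix $\eta$ fixes $\sqrt\pi$ and has entries at most $1$. Viewed on our levels, it has $\kappa\leq1+2^{\ell/2}$.

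Apply Theorem \ref{th:lift} with $L=\ell+L_0$, where $L_0$ is as in the proof of Theorem \ref{th:upper}. Then $C_*\kappa2^{-L/2}\leq1/2$, so $\|\Gamma-P_\rho\|=1-2/(N+1)$. For $d\geq20\cdot2^{\ell+L_0}$ we conclude that
\[ (1-\gamma_d(\rho))V(\rho)\geq\frac N{N+1}\cdot\frac{(\ell\log2)^2}2. \]
Take the largest admissible $\ell$ and let $N\to\infty$. This gives the claim with $C_1=40\cdot2^{L_0}$.
\end{proof}

We finish with product states. The scale $\sqrt N$ below is that of their entanglement spread \cite{HW,AHS}. The point of the upper bound is that this scale suffices for a channel that fixes $\sigma^{\otimes N}$ exactly and contracts all modes, including the atypical ones.

\begin{corollary}\label{cor:product}
Let $\sigma\neq I/q$ be a faithful state on $\C^q$. The least $d$ with $\gamma_d(\sigma^{\otimes N})\leq1/2$ satisfies
\[ \tfrac12\exp\sqrt{NV(\sigma)}\leq d\leq\exp\big(C\sqrt N\log q\big). \]
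\end{corollary}

\begin{proof}
Let $\rho=\sigma^{\otimes N}$. The lower bound follows from Theorem \ref{th:varentropy}, since $V(\rho)=NV(\sigma)$.

For the upper bound, we first find a channel with gap $c/N$. Classical expanders \cite{HLW} provide a universal $r$ and, for each $N$, a family of permutations $\tau_1,\ldots,\tau_r$ of $\{1,\ldots,N\}$, closed under inverses, such that
\[ \frac1r\sum_t\|f\circ\tau_t-f\|_2^2\geq c\|f-\bar f\|_2^2\qquad(f\in\mathbb R^N). \]
Here $\bar f$ is the mean of $f$. With probability $1/2$, let $\Phi$ reset the first tensor factor to $\sigma$. Otherwise, let it permute the factors by a uniformly chosen $\tau_t$. This channel is reversible, its Kraus rank is at most $d_0=q^2+r$, and its spectrum lies in $[-1/2,1]$.

Write a matrix $X\perp\sqrt\rho$ as an orthogonal sum $\sum_{A\neq\emptyset}X_A$. Here $X_A$ is annihilated by $P_\sigma$ acting on any factor in $A$, and is fixed by $P_\sigma$ acting on any other factor. Put $f(i)=\|\sum_{A\ni i}|A|^{-1/2}X_A\|_2$. The map $X\mapsto(\sum_{A\ni i}|A|^{-1/2}X_A)_i$ is an isometry and is equivariant under permutations. So $\|f\|_2=\|X\|_2$ and $\|f\circ\tau_t-f\|_2\leq\|\tau_tX-X\|_2$. Therefore
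\begin{align*}
\langle X,X-\hat\Phi(X)\rangle&=\frac12\sum_{A\ni1}\|X_A\|_2^2+\frac1{4r}\sum_t\|\tau_tX-X\|_2^2\\
&\geq\frac12f(1)^2+\frac c4\|f-\bar f\|_2^2\ \geq\ \frac{c'}N\|X\|_2^2,
\end{align*}
where $0<c'\leq1/2$ is universal. The last step uses $\|f\|_2^2\leq2Nf(1)^2+(2N+1)\|f-\bar f\|_2^2$.

Thus $\gamma_{d_0}(\rho)\leq\gamma=1-c'/N$. For $m=\lceil\sqrt{3N/c'}\rceil$ we have $T_m(1/\gamma)\geq1+m^2c'/N\geq4$. Theorem \ref{th:lower}(b) then gives $\theta_D(\rho)\leq1/4$ for $D=(2d_0)^{m+1}$. By Theorem \ref{th:upper}, $\gamma_{C_0D}(\rho)\leq1/2$.
\end{proof}

\section{Summary and open questions}\label{sec:end}

The passage from a classical chain to a quantum expander, studied in \cite{LY} for the uniform measure, can be carried out for every faithful fixed state. When $p_1\leq1/(2d)$, the outcome is optimal up to a constant factor in the Kraus rank and a factor $2$ in the second singular value. What limits expansion is the way the spectrum is spread across scales, and large entropy does not control this.

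Our constants are far from optimal, so we learn little about very small Kraus ranks. In particular, we do not know the exact value of $\sup_\rho(1-\gamma_d(\rho))V(\rho)$ for any $d\geq2$. When $p_1>1/(2d)$, we do not know which quantity should replace $\varphi_d(\rho)$.

When $\theta_d(\rho)$ is close to $1$, Theorems \ref{th:upper} and \ref{th:lower}(a) take the form of a Cheeger inequality. A gap of $(1-\theta_d(\rho))^2/2$ is achievable with Kraus rank $C_0d$, and the gap at Kraus rank $d$ is at most $1-\theta_d(\rho)$. It would be interesting to determine a small optimal gap up to constants for every state.

Finally, our channels use Haar unitaries and the eigenbasis of $\rho$, so they are neither explicit nor efficient. We do not know whether the sparse matrices of \cite{LY} can replace the Haar unitaries in Theorem \ref{th:lift}.

\begin{thebibliography}{99}

\bibitem{AHL} D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy and U. Vazirani, \emph{Local tests of global entanglement and a counterexample to the generalized area law}, FOCS 2014, arXiv:1410.0951.

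\bibitem{AHS} A. Anshu, A. W. Harrow and M. Soleimanifar, \emph{From communication complexity to an entanglement spread area law in the ground state of gapped local Hamiltonians}, arXiv:2004.15009.

\bibitem{ALV} I. Arad, Z. Landau and U. Vazirani, \emph{Improved one-dimensional area law for frustration-free systems}, Phys. Rev. B 85 (2012), 195145.

\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab. 44 (2016), 2479--2506.

\bibitem{BHS} A. Brown, P. R. Halmos and A. L. Shields, \emph{Ces\`aro operators}, Acta Sci. Math. (Szeged) 26 (1965), 125--137.

\bibitem{CH} M. Coudron and A. W. Harrow, \emph{Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion}, CCC 2019, arXiv:1902.07699.

\bibitem{GJN} C. E. Gonz\'alez-Guill\'en, M. Junge and I. Nechita, \emph{On the spectral gap of random quantum channels}, arXiv:1811.08847.

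\bibitem{Has} M. B. Hastings, \emph{Random unitaries give quantum expanders}, Phys. Rev. A 76 (2007), 032315.

\bibitem{HW} P. Hayden and A. Winter, \emph{Communication cost of entanglement transformations}, Phys. Rev. A 67 (2003), 012326.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, \emph{Expander graphs and their applications}, Bull. Amer. Math. Soc. 43 (2006), 439--561.

\bibitem{LP} C. Lancien and D. P\'erez-Garc\'ia, \emph{Correlation length in random MPS and PEPS}, Ann. Henri Poincar\'e 23 (2022), 141--222.

\bibitem{LY} C. Lancien and P. Youssef, \emph{A note on quantum expanders}, arXiv:2302.07772.

\bibitem{LvHY} R. Lata{\l}a, R. van Handel and P. Youssef, \emph{The dimension-free structure of nonhomogeneous random matrices}, Invent. Math. 214 (2018), 1031--1080.

\bibitem{Pis} G. Pisier, \emph{Quantum expanders and geometry of operator spaces}, J. Eur. Math. Soc. 16 (2014), 1183--1219.

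\bibitem{Sal} J. Salez, \emph{The varentropy criterion is sharp on expanders}, arXiv:2307.10066.

\bibitem{TKRWV} K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, \emph{The $\chi^2$-divergence and mixing times of quantum Markov processes}, J. Math. Phys. 51 (2010), 122201.

\end{thebibliography}

\end{document}
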